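# On the convergence of the iterative dual mode method: a short proof

Claude

*Autonomous unpublished manuscript*

We consider the iterative dual mode (IDM) method of Sardy and Tseng, which computes a maximum a posteriori estimate by relaxing the coordinates of a dual problem. We give a short, self-contained proof of its convergence theorem. The negative log-likelihood is assumed proper, closed and convex, with a conjugate that is differentiable on an open domain; the penalty is assumed finite, convex and separable. The proof selects a cluster point that is optimal in as many coordinates as possible, and waits until some other coordinate is relaxed. It treats both cases of the theorem at once, and requires only that each coordinate be relaxed infinitely often.

Key Words: Convex programming; Coordinate descent; Duality; Free steering; Maximum a posteriori; Total variation.

## 1 Introduction

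A signal observed with noise on a lattice is often estimated by the mode of a posterior distribution built from a Markov random field prior. This maximum a posteriori (MAP) estimate solves

$$\min_{x\in\mathbb R^N}\; g(x)+h(Bx), \tag{1}$$

where the $M\times N$ matrix $B$ forms differences between neighbors. The convex model of Sardy and Tseng (2004) rests on two assumptions:

1. The negative log-likelihood $g:\mathbb R^N\to\mathbb R\cup\{\infty\}$ is proper, closed and convex.
2. The penalty is $h(v)=h_1(v_1)+\cdots+h_M(v_M)$, where each $h_k:\mathbb R\to\mathbb R$ is convex. The Laplace prior gives $h_k(t)=\lambda|t|$.

When $h$ is not differentiable, the ICM algorithm of Besag (1986), which minimizes (1) one coordinate at a time, can stall. The IDM method instead relaxes the coordinates of the dual problem

$$\min_{w\in\mathbb R^M}\; f(w)=g^*(-B'w)+h^*(w), \tag{2}$$

where the star denotes the convex conjugate, and it reports $x=\nabla g^*(-B'w)$. The main result of Sardy and Tseng (2004), their Theorem 3, states that this works if $g$ is strictly convex with $g^*$ finite, or if $g^*$ is domainwise differentiable and $f$ is level-bounded. They deduce the first case from Tseng (1993) and the second from Tseng (2001). Both cases assume an essentially cyclic order, in which every coordinate is relaxed within each window of a fixed length.

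Earlier analyses of exact coordinate relaxation follow two main routes:

- The compactness route extracts a limit point for each position in the window, and then carries optimality along the resulting chain of points. This is the method of Tseng (2001, Thm. 4.1), the work closest to ours; see also Grippo and Sciandrone (2000) and the textbook account of Beck (2017, Chap. 14).
- The quantitative route bounds the optimality gap by the decrease achieved over a window (Hong, Wang, Razaviyayn, and Luo, 2017; Chewi, 2026, Sec. 11.2). It yields rates, but assumes a Lipschitz gradient, which the IDM theorem does not.

Our proof needs no window, no chain of limits and no estimate of the decrease. It compares just two cluster points, whatever the dimension and the order of relaxation. The device of waiting for the first index outside a given set is borrowed from the theory of unrestricted products of projections (Elsner, Koltracht, and Neumann, 1992; Tseng, 1992; Bauschke and Borwein, 1997). There the distance to a common fixed point controls the iterates during the wait. Here no control is needed, because the iterates remain in an affine subspace on which the objective is convex. Convergence of dual relaxation without bounded windows, known as free steering, was established by Kiwiel (1997) for strictly convex costs under linear constraints. Our contribution is the short argument, and we claim no priority for free steering itself.

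In Section 2, we state the convergence result for a convex objective that is the sum of a differentiable and a separable part. In Section 3, we derive the IDM theorem from it. Section 4, which is not needed for that theorem, covers the two nonconvex theorems of Sardy and Tseng (2004). Section 5 concludes. Appendix A lists the definitions and the textbook facts that we use, and Appendix B contains the proofs.

## 2 Coordinate relaxation revisited

Consider a function on $\mathbb R^K$ of the form

$$f(w)=F(w)+\sum_{k=1}^K r_k(w_k), \tag{3}$$

with all terms taking values in $\mathbb R\cup\{\infty\}$. Write $\Omega_f$ for the set where $f$ is finite. We assume that

- (A1) $F$ is domainwise differentiable;
- (A2) each $r_k$ is lower semicontinuous, and its restriction to $\Omega_{r_k}$ is continuous;
- (A3) $f$ is level-bounded.

For $I\subseteq\{1,\ldots,K\}$, let $E_I$ be the span of the unit vectors $e_k$, $k\in I$. Block coordinate relaxation (BCR) proceeds as follows.

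> **BCR method:** start from $w^0\in\Omega_f$. For $\nu=0,1,\ldots$, choose a nonempty set $I^\nu\subseteq\{1,\ldots,K\}$ and let $w^{\nu+1}$ be any minimizer of $f$ on $w^\nu+E_{I^\nu}$.

The order is *free-steering* if each index belongs to infinitely many $I^\nu$. It is *essentially cyclic* if $I^\nu\cup\cdots\cup I^{\nu+T}=\{1,\ldots,K\}$ for some fixed $T$ and all $\nu$. The second property implies the first.

The proof keeps track of the set of optimal coordinates of a point $z\in\Omega_f$,

$$J(z)=\{k:\ f(z)\le f(z+te_k)\text{ for all }t\in\mathbb R\}.$$

For convex $f$ of the form (3), the point $z$ minimizes $f$ on all of $z+E_{J(z)}$. If $z$ is a cluster point, relaxing the coordinates in $J(z)$ for any length of time therefore loses none of them in the limit, and the next relaxation gains a new one. So a cluster point with the most optimal coordinates must have them all.

> Example: Sardy and Tseng (2004) consider $x_1^2+x_2^2+|x_1-x_2|$. Both coordinates are optimal at $(1/2,1/2)$, but the minimizer is $(0,0)$. The property just described fails because the nondifferentiable term is not separable.

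**Theorem 1 (BCR convergence for a convex objective):** Suppose that $f$ in (3) is convex and satisfies (A1)–(A3). Under any free-steering order, the BCR sequence $\{w^\nu\}$ is well defined and bounded, and each of its cluster points minimizes $f$.

Proof: See Appendix B.

## 3 IDM: from the dual iterates to the MAP estimate

Since $h^*(w)=\sum_k h_k^*(w_k)$, the dual objective (2) has the form (3). The IDM method is BCR applied to (2). Because $h$ is finite, the dual objective turns out to be level-bounded in all cases. This lets Theorem 1 handle both parts of the IDM theorem together.

**Theorem 2 (IDM convergence):** Let $g$ and $h$ satisfy assumptions 1 and 2 of Section 1, and suppose that either

- (a) $g$ is strictly convex and $g^*$ is finite everywhere, or
- (b) $g^*$ is domainwise differentiable.

Apply BCR to (2) from any $w^0\in\Omega_f$, in any free-steering order. Then $\{w^\nu\}$ is bounded and each of its cluster points solves (2). Moreover, (1) has a unique solution, and $x^\nu=\nabla g^*(-B'w^\nu)$ converges to it.

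Proof: See Appendix B.

Note: Theorem 3 of Sardy and Tseng (2004) follows by taking an essentially cyclic order with $|I^\nu|=1$. Their assumption in case (b) that $f$ is level-bounded is redundant.

> Example of Section 2 (cont.): Here $g^*(u)=\|u\|^2/4$, so (2) minimizes $w^2/2$ over $|w|\le1$. One step gives $w=0$ and $x=(0,0)$.

For data $s$ and the Laplace or Gaussian prior, the start $w^0=0$ is admissible in both of the usual models:

- For the Gaussian likelihood, $g^*(u)=s'u+\|u\|^2/2$, and both (a) and (b) hold.
- For the Poisson likelihood with positive counts, $g^*(u)=\sum_n\{s_n\log s_n-s_n-s_n\log(1-u_n)\}$ on the open set $\{\max_n u_n<1\}$, and (b) holds.

## 4 Back to ICM: nonconvex objectives

For completeness, we record that the two lemmas behind Theorem 1 also give the remaining convergence theorems of Sardy and Tseng (2004). Here we do need the essentially cyclic order. The proof is that of Tseng (2001), rearranged as an induction.

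**Theorem 3 (BCR convergence without convexity):** Suppose that $f$ in (3) satisfies (A1)–(A3), and that it has coordinatewise unique minimum or is 2-coordinatewise convex. Under an essentially cyclic order with $|I^\nu|=1$, the BCR sequence is bounded, and each of its cluster points is critical and stationary.

Proof: See Appendix B.

Their Theorem 1 is the case $F=g+h\circ B$ and $r_k=0$. Their Theorem 2 is the case $F=g\circ\Phi$, with $r_k=h_k$ for $k\le M$ and $r_k=0$ otherwise, where $x=\Phi u$ is their change of variables. As $\Phi$ is linear and invertible, it maps stationary points of the transformed problem to stationary points of (1).

## 5 Conclusions

The IDM theorem follows from one extremal choice of a cluster point, together with elementary convex duality. The argument allows arbitrary blocks, ties among minimizers, and unbounded delays between visits to a coordinate. It gives no rate of convergence, and it does not show that the dual iterates converge when (2) has several solutions.

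## A Definitions and facts from convex analysis

We use the terminology of Sardy and Tseng (2004). Let $f:\mathbb R^K\to\mathbb R\cup\{\infty\}$.

- $f$ is *domainwise differentiable* if it is lower semicontinuous, $\Omega_f$ is open, and $f$ is differentiable on $\Omega_f$. Given the last two conditions, the first says that $f$ tends to infinity at the boundary of $\Omega_f$.
- $f$ is *level-bounded* if $\{w:f(w)\le f(z)\}$ is bounded for each $z\in\Omega_f$.
- A point $z\in\Omega_f$ is *critical* if $J(z)=\{1,\ldots,K\}$. It is *stationary* if, for all $d$,
$$f'(z;d)=\liminf_{\epsilon\downarrow0}\{f(z+\epsilon d)-f(z)\}/\epsilon\ge0.$$
- $f$ has *coordinatewise unique minimum* if it has at most one minimizer on each line $z+E_{\{k\}}$ with $z\in\Omega_f$. It is *2-coordinatewise convex* if it is convex on each plane $z+E_{\{j,k\}}$ with $z\in\Omega_f$.

The only outside results that we use are the following, from Rockafellar (1970). Let $\varphi$ be proper, closed and convex, with conjugate $\varphi^*(u)=\sup_x\{u'x-\varphi(x)\}$.

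- (C1) $\varphi^*$ is proper, closed and convex, and $\partial\varphi^*(u)$ is the set of minimizers of $\varphi(x)-u'x$ (Thms. 12.2 and 23.5).
- (C2) At an interior point of $\Omega_\varphi$, the function $\varphi$ has a subgradient. This subgradient is unique exactly when $\varphi$ is differentiable there, and it is then the gradient. If $\varphi$ is differentiable on an open convex set, its gradient is continuous on that set (Thms. 23.4 and 25.1, Cor. 25.5.1).
- (C3) $\varphi$ is continuous on the interior of $\Omega_\varphi$. If $\varphi$ is a function of one variable, its restriction to $\Omega_\varphi$ is continuous (Thms. 10.1 and 10.2).

## B Proofs of convergence

We begin with two standard observations, versions of which appear in Tseng (2001). Both are stated for $f$ in (3) under (A1)–(A3).

**Lemma 1:** Let $z\in\Omega_f$ and $J\subseteq J(z)$. Then $f'(z;d)\ge0$ for all $d\in E_J$. If $f$ is convex on $z+E_J$, then $z$ minimizes $f$ on $z+E_J$.

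Proof: For $d\in E_J$ and $\epsilon\downarrow0$,

$$f(z+\epsilon d)-f(z)=\sum_{k\in J}\{f(z+\epsilon d_ke_k)-f(z)\}+o(\epsilon),$$

because $F$ is differentiable at $z$ and the terms in $r_k$, finite or not, are the same on both sides. Each summand is nonnegative, so $f'(z;d)\ge0$. Under convexity, $f(z+d)-f(z)\ge f'(z;d)\ge0$. $\square$

**Lemma 2:** The BCR sequence is well defined and bounded, and $f$ takes the same finite value $\ell$ at all of its cluster points. If a subsequence $w^{\nu_i}$ converges to $y$ and $k\in I^{\nu_i}$ for all $i$, then $k\in J(y)$.

Proof: The function $f$ is lower semicontinuous, so $\{w:f(w)\le f(w^0)\}$ is compact. Hence each step has a minimizer, the iterates and their cluster points lie in this set, and $f(w^\nu)$ decreases to a finite limit $\ell$. The restriction of $f$ to $\Omega_f$ is continuous, so $f=\ell$ at each cluster point.

Fix $\xi\in\mathbb R$, and write $\tilde w$ for the vector $w$ with its $k$th coordinate replaced by $\xi$. We must show that $f(y)\le f(\tilde y)$, and may assume $\tilde y\in\Omega_f$. Since $\Omega_F$ is open and each $r_j$ is finite at the $j$th coordinate of $\tilde w^{\nu_i}$, we have $\tilde w^{\nu_i}\in\Omega_f$ for large $i$. Therefore

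$$f(y)=\ell\le f(w^{\nu_i+1})\le f(\tilde w^{\nu_i})\longrightarrow f(\tilde y).\qquad\square$$

**Proof of Theorem 1:** Choose a cluster point $z$ for which $J=J(z)$ has the most elements, and let $w^{\nu_i}\to z$. By Lemma 1, $z$ minimizes $f$ on $z+E_J$.

Suppose that $J\ne\{1,\ldots,K\}$. By free steering, there is a first time $\mu_i\ge\nu_i$ at which $I^{\mu_i}\not\subseteq J$. Only coordinates in $J$ move before then, so

$$w^{\mu_i}-w^{\nu_i}\in E_J.$$

Pass to a subsequence along which $w^{\mu_i}$ converges to a cluster point $y$, and all the sets $I^{\mu_i}$ contain the same index $k\notin J$. Then $y\in z+E_J$ and $f(y)=\ell=f(z)$. So $y$ also minimizes $f$ on $z+E_J=y+E_J$, which gives $J\subseteq J(y)$. Lemma 2 gives $k\in J(y)$ as well, contrary to the choice of $z$.

Thus $J=\{1,\ldots,K\}$ and $\ell=f(z)=\min f$. By Lemma 2, every cluster point has this value. $\square$

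**Proof of Theorem 2:** In case (a), the strictly convex function $g(x)-u'x$ has at most one minimizer for each $u$. By (C1) and (C2), $g^*$ is then differentiable on $\mathbb R^N$. So it suffices to treat case (b).

The function $f$ in (2) is convex. The term $F(w)=g^*(-B'w)$ inherits (A1) from $g^*$, and $r_k=h_k^*$ satisfies (A2) by (C1) and (C3). For (A3), fix $a\in\Omega_g$ and put $c=g(a)+\max_{\|e\|\le1}h(Ba+e)$, which is finite by (C3). For $\|e\|\le1$, the definition of the conjugates gives

$$f(w)\ge\{-w'Ba-g(a)\}+\{w'(Ba+e)-h(Ba+e)\}\ge w'e-c.$$

Hence $f(w)\ge\|w\|-c$. Theorem 1 now gives the assertions about $\{w^\nu\}$.

Let $z$ be any minimizer of $f$, and put $\hat x=\nabla g^*(-B'z)$. For $w\in\Omega_{h^*}$ and $\epsilon\downarrow0$, the convexity of $h^*$ gives

$$0\le f(z+\epsilon(w-z))-f(z)\le\epsilon\{h^*(w)-h^*(z)-(w-z)'B\hat x\}+o(\epsilon).$$

Thus $B\hat x\in\partial h^*(z)$, and by (C1), $B\hat x$ minimizes $h(v)-z'v$. By (C1) and (C2), $\hat x$ is the only minimizer of $g(x)+z'Bx$. It is therefore the only minimizer of

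$$\{g(x)+z'Bx\}+\{h(Bx)-z'Bx\}=g(x)+h(Bx).$$

In particular, $\hat x$ does not depend on $z$. Every subsequence of $\{w^\nu\}$ has a further subsequence converging to a minimizer of $f$, and along it $x^\nu\to\hat x$ by the continuity of $\nabla g^*$. Hence $x^\nu\to\hat x$. $\square$

**Proof of Theorem 3:** Boundedness is in Lemma 2. Fix $k$. We show by induction on $t\ge0$ that, if $w^{\nu_i}\to z$ and $k\in I^{\nu_i+t}$ for all $i$, then $k\in J(z)$. The case $t=0$ is Lemma 2.

For $t\ge1$, pass to a subsequence along which $I^{\nu_i}=\{j\}$ is fixed and $w^{\nu_i+1}\to y$. The induction hypothesis gives $k\in J(y)$, and Lemma 2 gives $j\in J(z)$. We may assume $j\ne k$. Since $y\in z+E_{\{j\}}$ and $f(y)=f(z)$, both points minimize $f$ on this line, so $j\in J(y)$. If the minimum is unique, then $z=y$. If $f$ is 2-coordinatewise convex, Lemma 1 shows that $y$, and hence $z$, minimizes $f$ on $y+E_{\{j,k\}}$. Either way, $k\in J(z)$.

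Under an essentially cyclic order, any subsequence converging to $z$ has a further subsequence with $k\in I^{\nu_i+t}$ for one fixed $t\le T$. So every cluster point is critical, and it is stationary by Lemma 1. $\square$

## References

Bauschke, H. H. and Borwein, J. M. (1997). Legendre functions and the method of random Bregman projections. *Journal of Convex Analysis* **4**, 27–67.

Beck, A. (2017). *First-Order Methods in Optimization*. Philadelphia: SIAM.

Besag, J. (1986). On the statistical analysis of dirty pictures (with discussion). *Journal of the Royal Statistical Society, Series B* **48**, 259–302.

Chewi, S. (2026). Lectures on optimization. arXiv:2605.07006.

Elsner, L., Koltracht, I., and Neumann, M. (1992). Convergence of sequential and asynchronous nonlinear paracontractions. *Numerische Mathematik* **62**, 305–319.

Grippo, L. and Sciandrone, M. (2000). On the convergence of the block nonlinear Gauss–Seidel method under convex constraints. *Operations Research Letters* **26**, 127–136.

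Hong, M., Wang, X., Razaviyayn, M., and Luo, Z.-Q. (2017). Iteration complexity analysis of block coordinate descent methods. *Mathematical Programming* **163**, 85–114.

Kiwiel, K. C. (1997). Free-steering relaxation methods for problems with strictly convex costs and linear constraints. *Mathematics of Operations Research* **22**, 326–349.

Rockafellar, R. T. (1970). *Convex Analysis*. Princeton: Princeton University Press.

Sardy, S. and Tseng, P. (2004). On the statistical analysis of smoothing by maximizing dirty Markov random field posterior distributions. *Journal of the American Statistical Association* **99**, 191–204.

Tseng, P. (1992). On the convergence of the products of firmly nonexpansive mappings. *SIAM Journal on Optimization* **2**, 425–434.

Tseng, P. (1993). Dual coordinate ascent methods for non-strictly convex minimization. *Mathematical Programming* **59**, 231–247.

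Tseng, P. (2001). Convergence of a block coordinate descent method for nondifferentiable minimization. *Journal of Optimization Theory and Applications* **109**, 475–494.
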